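\documentclass[prl]{revtex4-1}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Cycle-Skipping Threshold of the Residual Statics Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Objective functions built from oscillatory data have many local extrema,
and the usual remedy is to fit the low frequencies first. When does this
work? When it fails, would another method do better? We study these
questions for the residual statics problem of exploration seismology, in a
Gaussian model of a noisy, high-fold survey with any regular recording
geometry. Let $n$ be the number of traces per station and $\Lambda$ the
signal-to-noise ratio per station. The global maximum of the stacking power
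aligns the traces whenever $\Lambda\to\infty$. The difficulty of aligning
them is governed by a different number $\Gamma$, computed from the signal
spectrum and the distribution of the statics. For
$n^{\epsilon}\le\Lambda\le n^{4/5-\epsilon}$, and up to $n^{1-\epsilon}$
under a narrow-band condition, we prove a sharp threshold. If $\Gamma>1$, a
polynomial-time algorithm recovers the phase shifts. If $\Gamma<1$, no
polynomial in the data of degree up to a power of $n$ correlates with them.
A linear-time multi-resolution hill climb comes within a constant factor of
this threshold. For $\Lambda\ge n^{1+\epsilon}$, beats between adjacent
frequencies remove the need for low frequencies.
\end{abstract}

\maketitle

\section{When Can Local Extrema Be Avoided?}

The near surface of the Earth delays each seismic trace by two unknown
times, or {\it statics}, one belonging to its source and one to its
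receiver. The statics are estimated by maximizing the {\it stacking power},
the summed cross-correlation of traces that share a midpoint. If they are
large compared with a period of the signal, a local search tends to match
the wrong oscillations. This is called {\it cycle skipping}.

Deng and Scales \cite{ds} used this problem as the main example in their
study of what makes optimization hard. They measured the complexity of a
landscape by an entropy of its basins of attraction. With that measure they
tested numerically a proposal that had been made without proof: that the
statics problem is simplified by a multi-resolution analysis of the traces.

An entropy describes one objective function. It does not say whether the
difficulty would remain if the same data were used differently. In this
paper we locate a threshold that belongs to the data, and we prove that
multi-resolution search reaches it up to a constant factor.

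\subsection{Search Strategies}

The classical method picks the lag of each cross-correlation and solves a
linear system \cite{wiggins}. It needs correlations that stand above the
noise one by one. Ronen and Claerbout \cite{ronen} instead climbed the
stacking power by correlating traces with pilot stacks, and Rothman
\cite{rothman} used simulated annealing for large statics. Continuation from
low to high frequencies is standard in waveform inversion \cite{bunks}.
Envelopes and beat tones have been proposed as substitutes for missing low
frequencies \cite{envelope}. We know of no earlier theorem that determines
the noise level at which large surface-consistent statics can be found
efficiently.

\subsection{Thresholds in Related Problems}

For random inputs, a standard test of hardness is the failure of all
estimators that are polynomials of low degree. This class captures many
spectral and message-passing methods. Schramm and Wein \cite{sw} gave the
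cumulant bound from which our lower bound starts. Sohn and Wein \cite{sohn}
obtained sharp low-degree thresholds for matrix and graph models. Fu and
Sohn \cite{fu}, the work closest to ours, did so for planted dense
subhypergraphs and sparse tensor PCA. Montanari and Richard \cite{mr} had
shown that message passing for a tensor model succeeds once its side
information exceeds a critical amount. Low-degree bounds are also known for
pairwise synchronization at several frequencies \cite{sync}. Our sharp
algorithm uses self-avoiding sums and color coding \cite{ayz}, following
Hopkins and Steurer \cite{hs}; sums over trees are used in \cite{sohn}.

In those models every tuple of unknowns is observed, with independent noise.
A survey observes a sparse, deterministic family of quadruples, which has
many short cycles because midpoints are averages of positions. The noise in
its cross-correlations is dependent, and its frequencies are coupled through
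the statics. The main new tool is Lemma~\ref{l:count}, which controls the
cycles of every regular geometry at once.

\section{A Measure of Difficulty}

\subsection{Definitions}

All limits are taken as $n\to\infty$. The letters $c,C$ denote positive
constants, and $\epsilon>0$ is fixed.

\begin{definition} {\bf Survey}\\
Each trace $e$ has a source, a receiver and a midpoint $y(e)$. The sources
and receivers are the $N$ stations, and the traces with a given midpoint
form a gather. Two distinct traces have at most one of their source,
receiver and midpoint in common. Each station lies in $n$ traces and each
gather contains $f$ traces, where $cn\le f\le n$ and $N\le n^C$.
\end{definition}
An example is a closed line on which each source is recorded by the next $n$
receivers, with $n$ even and $f=n/2$.

\begin{definition} {\bf Data}\\
The statics $t_v$ of the stations are independent, with a common
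characteristic function $\phi(\nu)=E[e^{i\nu t_v}]$. Let $t_e$ be the sum of
the two statics of the trace $e$. At each of $K$ positive frequencies
$\omega$, and in $L\ge1$ time windows, we observe
\begin{equation}
d_e(\omega)=\lambda_\omega\,e^{i\omega t_e}\,c_{y(e)}(\omega)+\xi_e(\omega)
\in{\bf C}^L .
\end{equation}
The unknown reflection signals $c_y(\omega)$ and the noises $\xi_e(\omega)$
are standard complex Gaussian vectors, independent of each other and of the
statics. Put
\[
\rho_\omega=L\lambda_\omega^4,\qquad \Lambda_\omega=nf\rho_\omega,\qquad
\Lambda=\max_\omega\Lambda_\omega .
\]
We assume that $K$ is fixed, $\rho_\omega\le1$ and
$\Lambda_\omega\ge c\Lambda$.
\end{definition}
The frequencies, $L$, $\lambda_\omega$ and $\phi$ are known and may depend
on $n$. The number $\rho_\omega$ measures the signal-to-noise ratio of one
cross-correlation, and $\Lambda_\omega$ that of all the cross-correlations
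involving one station. Let $\Omega$ consist of the frequencies and their
negatives, with $d_e(-\omega)=\overline{d_e(\omega)}$ and
$\lambda_{-\omega}=\lambda_\omega$.

A {\it link} $P=(e,e',\omega)$ consists of two distinct traces of one gather
and a frequency $\omega\in\Omega$. It is identified with $(e',e,-\omega)$.
A link has four distinct stations. We say that it has {\it charge} $\omega$
at the stations of $e$ and $-\omega$ at those of $e'$. With
$\langle a,b\rangle=\sum_\ell a_\ell\bar b_\ell$, define
\[
Y_P=\lambda_\omega^2\langle d_e(\omega),d_{e'}(\omega)\rangle,\qquad
W_P=W_P({\bf t})=e^{i\omega(t_e-t_{e'})},\qquad \rho_P=\rho_\omega .
\]
The stacking power of a model ${\bf m}\in{\bf R}^N$ is
\begin{equation}
F({\bf m})=\sum_P Y_P\,\overline{W_P({\bf m})}.
\end{equation}
The relative phases $W_P$ are what one needs in order to stack the data.
They are unchanged by the shifts of the statics that move whole gathers.

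\begin{definition} {\bf Cycle-Skipping Index}\\
Passing to a subsequence if necessary, suppose that the limits
\[
b_\omega=\lim\sqrt\Lambda\,|\phi(\omega)|^2\in[0,\infty],\qquad
B_{\omega\omega'}=\lim|\phi(\omega+\omega')|^2\,\Lambda_{\omega'}/\Lambda
\]
exist for $\omega,\omega'\in\Omega$. The index $\Gamma$ is the infimum of
$1/z$ over all $z>0$ for which
\begin{equation}
x_\omega\ \ge\ b_\omega+z\sum_{\omega'}B_{\omega\omega'}\,x_{\omega'}^3
\qquad(\omega\in\Omega)
\label{eq:index}
\end{equation}
has a finite solution with $x_\omega=x_{-\omega}\ge0$. If some $b_\omega$ is
infinite, then $\Gamma=\infty$.
\end{definition}
Informally, $x_\omega$ measures what is known about $e^{i\omega t_v}$. The
term $b_\omega$ comes from the prior distribution. The cubic term appears
because a link informs one of its stations only to the extent that the other
three are known.

\subsection{Examples}

\begin{example}
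For one frequency, minimizing $x^3/(x-b)$ gives
\[
\Gamma=\lim\ \tfrac{27}{4}\,\bigl(1+|\phi(2\omega)|^2\bigr)\,
\Lambda\,|\phi(\omega)|^4 .
\]
\end{example}
\begin{example}
In general, keeping only the term $\omega'=-\omega$ in
equation~(\ref{eq:index}) bounds $\Gamma$ from below, and the constant
vector $x=\frac32\max b$ bounds it from above:
\begin{equation}
c\max_\omega b_\omega^2\ \le\ \Gamma\ \le\ \tfrac{27}{2}K\max_\omega b_\omega^2 .
\label{eq:compare}
\end{equation}
\end{example}

\section{Threshold Analysis}

We first check that the stacking power has the right global maximum. All
proofs are in the appendix.

\begin{theorem}
If $\Lambda\to\infty$, then the average of $|W_P({\bf m})-W_P|^2$ over all
links tends to zero in probability, uniformly over the models with
$F({\bf m})\ge\sup F-1$.
\label{th:global}
\end{theorem}

This holds however large the statics are. The next theorem, our main result,
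concerns what can be computed.

An algorithm {\it recovers} the frequency $\omega$ if it outputs unit
complex numbers $a_v$ with $\max_vE|a_v-e^{i\omega t_v}|^2\to0$. It then
estimates every $W_P$ at that frequency with vanishing error. A {\it step}
$\omega\to\omega'$ between positive frequencies is allowed if
$|\phi(\omega'-k\omega)|\ge c$ for $k=1$ or $k=2$. Thus one may move to a
nearby frequency or go up an octave. A frequency is {\it reachable} from
$\omega$ if a sequence of allowed steps leads to it.

Part of the theorem uses the following narrow-band condition.
\begin{quote}
(H) For each fixed odd $q$, every sum $\nu$ of $q$ elements of $\Omega$
satisfies $|\phi(\nu)|\le\Lambda^{-1/4}n^{o(1)}$.
\end{quote}

\begin{theorem}
Let $n^\epsilon\le\Lambda\le n^{1-\epsilon}$.
\begin{enumerate}
\item Suppose $\Gamma<1$, and that either $\Lambda\le n^{4/5-\epsilon}$ or
(H) holds. Then for every link $P_0$, and every complex polynomial $\Theta$
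of degree at most $n^{\epsilon/400}$ in the real and imaginary parts of all
the data,
\[
E|\Theta-W_{P_0}|^2\ \ge\ 1-Cn^{-\epsilon/2}.
\]
\item Suppose $\Gamma>1$. Then a randomized algorithm using polynomially
many arithmetic operations recovers some frequency $\omega_*$, and every
frequency reachable from $\omega_*$.
\end{enumerate}
\label{th:main}
\end{theorem}

The estimator $\Theta=0$ has error $1$. So for $\Gamma<1$ low-degree methods
gain essentially nothing, although exhaustive search succeeds. The threshold
depends on the geometry only through the product $nf$.

\begin{remark}
Part 1 is unconditional, but it concerns polynomial estimators. It is
evidence of hardness for general algorithms and not a proof of it. There are
other problems in which low-degree predictions fail \cite{mao}.
\end{remark}

\section{Application to Multi-Resolution Search}

\subsection{Hill Climbing from Low Frequencies}

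The algorithm of Theorem~\ref{th:main} is not practical. We now show that
hill climbing loses only a constant factor. The basic move is the pilot
correlation of \cite{ronen}, with the traces divided between two roles. We
write $a_e$ for the product of $a_v$ over the two stations of $e$, and
$e\setminus v$ for the station of $e$ other than $v$.

\begin{algorithm} {\bf Sweep}\\
Let a frequency $\omega$, a batch of gathers and unit numbers $a_v$ be given.
\begin{enumerate}
\item Independently make each trace of the batch a pilot, a probe of its
source, or a probe of its receiver, each with probability $1/3$.
\item In each gather form $\pi_y=\sum_e\bar a_e\,d_e(\omega)$, summed over
its pilots.
\item For each station form
$R_v=\sum_e\bar a_{e\setminus v}\langle d_e(\omega),\pi_{y(e)}\rangle$,
summed over its probes. Replace every $a_v$ by $R_v/|R_v|$, or by $1$ if
$R_v=0$.
\end{enumerate}
\end{algorithm}

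\begin{algorithm} {\bf Multi-Resolution Climb from $\omega$}
\begin{enumerate}
\item Independently put each gather in batch $j\ge1$ with probability
$2^{-j}$. Start from $a_v=\phi(\omega)/|\phi(\omega)|$. Sweep the batches
$j=1,\dots,S$ in turn at frequency $\omega$, where
$S=\lceil\log_2\ln n\rceil+1$.
\item For an allowed step $\omega_1\to\omega_2$ from a treated frequency to
an untreated one, put $\nu=\omega_2-k\omega_1$. Start from
$a_v(\omega_1)^k\phi(\nu)/|\phi(\nu)|$ and sweep all gathers once at
frequency $\omega_2$.
\item Repeat (2) until no such step remains.
\end{enumerate}
\label{al:climb}
\end{algorithm}
This is a variant of the algorithm MRHC of \cite{ds}. It has a single
starting model and uses each sample of the data in at most one sweep, so its
cost is linear in the size of the data.

\begin{theorem}
There is a constant $C_*$ such that, if
$n^\epsilon\le\Lambda\le n^{1-\epsilon}$ and
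$\Lambda|\phi(\omega)|^4\ge C_*$, then Algorithm~\ref{al:climb} recovers
$\omega$ and every frequency reachable from it.
\label{th:climb}
\end{theorem}
By equation~(\ref{eq:compare}), such a starting frequency exists whenever
$\Gamma>\frac{27}{2}KC_*$.

\subsection{When Low Frequencies Are Unnecessary}

The upper limit $n^{1-\epsilon}$ in Theorem~\ref{th:main} marks a second
transition. Beyond it, the beat-tone idea of \cite{envelope} succeeds even
when $\Gamma=0$.

\begin{theorem}
Suppose that all frequencies are integer multiples of $\Delta$ of size at
most $n^{o(1)}\Delta$, that two of the positive ones differ by $\Delta$, and
that $|\phi(\Delta)|\ge c$. If $\Lambda\ge n^{1+\epsilon}$, then a
polynomial-time algorithm recovers every frequency.
\label{th:beat}
\end{theorem}

\begin{example}
Let the statics be Gaussian with standard deviation $\sigma$. Let the band
consist of $K\ge2$ consecutive multiples of $\Delta$, where $\sigma\Delta$
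is fixed and the lowest frequency is $\omega_1\le n^{o(1)}\Delta$. Every
frequency is reachable from every other, and
$|\phi(\omega_1)|^4=e^{-2\sigma^2\omega_1^2}$. For
$n^\epsilon\le\Lambda\le n^{1-\epsilon}$ the transition is therefore at
\begin{equation}
2\sigma^2\omega_1^2=\ln\Lambda+O(1).
\label{eq:cutoff}
\end{equation}
Indeed, if $2\sigma^2\omega_1^2\le\ln\Lambda-C$, then
Algorithm~\ref{al:climb} recovers the whole band. If
$2\sigma^2\omega_1^2\ge\ln\Lambda+C$, then $\Gamma<1$ and
$\omega_1/\Delta\to\infty$. A sum of a fixed odd number of elements of
$\Omega$ then has modulus at least $(1-o(1))\omega_1$, so (H) holds and all
low-degree estimators fail. For $\Lambda\ge n^{1+\epsilon}$ the band is
recovered on both sides of the cutoff~(\ref{eq:cutoff}).
\end{example}

\section{Conclusions}

In the range covered by Theorem~\ref{th:main}, the data determine the
alignment of the traces, and a single computable number decides whether
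low-degree methods can find it. Within that class, no method improves on
multi-resolution hill climbing by more than a constant factor in
signal-to-noise ratio. For Gaussian statics and a narrow band,
equation~(\ref{eq:cutoff}) gives the frequency down to which the band must
extend. This requirement disappears when $\Lambda$ passes $n$.

We have assumed independent statics, a known signal spectrum and a bounded
number of frequencies. We have not treated the window $\Lambda=n^{1+o(1)}$,
nor proved that the exponent $4/5$ is the best possible without (H).

\appendix

\section{Proofs}

Write $\psi=\Lambda^{-1/2}$ and
$\rho=\max\rho_\omega\asymp(n\psi)^{-2}$. Since $L\ge1$, we have
$\lambda_\omega^2\le\sqrt\rho$, and so $\lambda_\omega^2f\le C/\psi$. The
aligned traces
$\tilde d_e=e^{-i\omega t_e}d_e=\lambda_\omega c_{y(e)}+\tilde\xi_e$ are
independent of ${\bf t}$. Given ${\bf t}$, different gathers and different
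positive frequencies are independent. For links $P=(e_1,e_2,\omega)$ and
$P'=(e_3,e_4,\omega)$ in one gather, Wick's formula gives
\begin{equation}
E[Y_P|{\bf t}]=\rho_\omega W_P,\qquad
E[Y_P\bar Y_{P'}|{\bf t}]=\rho_\omega W_P\bar W_{P'}
\bigl[\rho_\omega+(\delta_{e_1e_3}+\lambda_\omega^2)
(\delta_{e_2e_4}+\lambda_\omega^2)\bigr].
\label{eq:wick}
\end{equation}

Exactly $n(f-1)$ links have a given charge at a given station. At most $n$
of them have a given second station in a given position, and at most $f$
have a given midpoint. Three stations in given positions determine both
traces of a link. For two of them lie on the same trace, which fixes the
midpoint, and the midpoint and the third station fix the other trace.

\subsection{Proof of Theorem~\ref{th:global}}

{\bf Proof:}
Put $U_P=W_P({\bf t}-{\bf m})$. Then
\[
F({\bf m})=\sum_P\bigl(\lambda_\omega^4\|c_y\|^2+E_P\bigr)U_P,\qquad
E_P=\lambda_\omega^3\bigl(\langle c_y,\tilde\xi_{e'}\rangle+
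\langle\tilde\xi_e,c_y\rangle\bigr)+
\lambda_\omega^2\langle\tilde\xi_e,\tilde\xi_{e'}\rangle .
\]
Fix $\omega>0$. The sum $\sum E_PU_P$ is a four-linear form evaluated at
vectors with entries in the unit disc. This disc lies in $\sqrt2$ times the
convex hull of $\{\pm1,\pm i\}$. So the supremum of the modulus of the form
is at most $4$ times its maximum over $4^{2N}$ points.

Fix one such point and condition on the $c_y$. The part linear in the noise
is Gaussian, with variance at most
$C\lambda_\omega^6f^3\sum_y\|c_y\|^2=O_P(N\Lambda^{3/2})$. The quadratic
part has mean zero, and its matrix has Frobenius norm $O(\sqrt{N\Lambda})$
and operator norm $O(\sqrt\Lambda)$. The Gaussian tail bound, the
Hanson--Wright inequality and a union bound give
$\sup_{\bf m}|\sum E_PU_P|=O_P(N\Lambda^{3/4})$.

There are of order $Nn^2$ links. Hence $F({\bf m})\ge F({\bf t})-1$ implies
that the average of $L^{-1}\|c_y\|^2|U_P-1|^2$ is $O_P(\Lambda^{-1/4})$. By
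Chernoff's bound, the expected fraction of links with $\|c_y\|^2<\eta L$ is
at most $e\eta$. Take $\eta=\Lambda^{-1/8}$. $\Box$

\subsection{Two Lemmas}

For finite $b$, define $\alpha_0=b$ and
\[
\alpha_p(\omega)=\sum_{\omega'}B_{\omega\omega'}\sum_{p_1+p_2+p_3=p-1}
\alpha_{p_1}(\omega')\,\alpha_{p_2}(\omega')\,\alpha_{p_3}(\omega').
\]
This is the total weight of the ternary trees with $p$ nodes, with a factor
$b$ for each leaf and $B$ for each node. It is even in $\omega$.

\begin{lemma}
(a) If $z>0$ and $z\Gamma<1$, then (\ref{eq:index}) has a positive solution
with all inequalities strict.
(b) If $1<\gamma<\Gamma<\infty$, there are $\omega_*$ and $p_0\ge1$ such that
$\alpha_p(\omega_*)\ge\gamma^p$ along the sequence $p_{j+1}=3p_j+1$.
\label{l:series}
\end{lemma}

{\bf Proof:}
(a) Let $x$ solve (\ref{eq:index}) for some $z'>z$, and take $s>1$ with
$zs^2<z'$. For small $\eta>0$,
\[
b+zB(sx+\eta)^3\le b+sz'Bx^3+C\eta^3\le sx+C\eta^3<sx+\eta .
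\]
(b) Where the series $\sum\alpha_pz^p$ converges, it solves
(\ref{eq:index}). Hence $\limsup\alpha_p(\omega_*)^{1/p}\ge\Gamma$ for some
$\omega_*$. Put $\beta=B_{\omega_*,-\omega_*}\in(0,1]$ and choose $p_0$ with
$\sqrt\beta\,\alpha_{p_0}(\omega_*)\ge\gamma^{p_0+1/2}$. This inequality
passes from $p$ to $3p+1$, because
$\alpha_{3p+1}(\omega_*)\ge\beta\alpha_p(\omega_*)^3$. $\Box$

\medskip
Now consider links $P_0,\dots,P_p$, possibly repeated, each of which after
the first shares a station with an earlier one. Their {\it pattern} records
the charges and all coincidences of stations and of midpoints. A station or
midpoint of $P_j$ is {\it old} if it occurs in an earlier link. Let $k_j$ be
the number of old stations of $P_j$, and let the {\it degree} $q_v$ be the
number of indices $j$ with $v\in P_j$. Put
\[
g=\sum_{j\ge1}(k_j-1),\qquad h=\sum_v\bigl(\lceil q_v/2\rceil-1\bigr),
\]
where $v$ runs over the $3p+4-g$ stations that occur. Let $r$ be the number
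of links with $k_j=1$ and an old midpoint.

\begin{lemma}
Given $P_0$, the number ${\cal N}$ of sequences with a given pattern satisfies
\[
{\cal N}\le(nf)^p\,f^{-2g/3-r}\qquad\hbox{and}\qquad
{\cal N}\le(nf)^p\,f^{-(g-h-2)}.
\]
\label{l:count}
\end{lemma}

{\bf Proof:}
Choose the links in order. There are at most $nf$ choices for $P_j$. There
are at most $n$ if $k_j=2$ or the midpoint is old, and at most one if
$k_j\ge3$. This gives the first bound.

For the second bound we choose traces one at a time, in a different order.
Call the $2p+2$ occurrences of traces {\it cells}. Join the two cells of each
link by a {\it midpoint line}. At each station $v$, divide its $q_v$ cells
arbitrarily into pairs and at most one singleton. Call these parts {\it
source lines} or {\it receiver lines}, according to the type of $v$. Each
cell lies on one line of each of the three kinds, and each line has at most
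two cells. The number of lines is
\[
(p+1)+(3p+4-g+h)=4(p+1)-(g-h-1).
\]
The lines with two cells are the edges of a graph on the cells.

We claim that the cells of a component $G$ of this graph can be ordered,
starting from any prescribed cell, so that every later cell lies on a line
already met, and every cell but at most one lies on a line not yet met.

To see this, remove a cell $w$, and suppose that a component $A$ of $G-w$
has no singleton line. For each kind, the number of lines joining $A$ to $w$
is $0$ or $1$ and has the parity of $|A|$. These numbers are not all zero,
so all three equal $1$. Thus $G=A\cup\{w\}$, and $G$ has no singleton line.

It follows that $G$ is 2-connected if it has no singleton line. (It then has
at least four cells, since the two cells of a link share no station.)
Otherwise, add a vertex $*$ adjacent to the starting cell and to every cell
with a singleton line; the enlarged graph is 2-connected. By the theorem of
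Lempel, Even and Cederbaum \cite{lec}, the vertices of a 2-connected graph
can be ordered from one end of any given edge to the other so that every
other vertex has both an earlier and a later neighbor. Begin at the starting
cell, and end at one of its neighbors in the first case and at $*$ in the
second. A line leading to a later cell is new, and so is a singleton line.
This proves the claim.

Suppose $G$ has $2p'$ cells, of which $u$ lie on two or more lines already
met. By the claim, $G$ has at least $3+2(2p'-1-u)+(u-1)=4p'-u$ lines.
Summing over components, there are at least $g-h-1$ such cells in all. Each
is determined by the earlier cells, because two of source, receiver and
midpoint determine a trace.

Start the first component at a cell of $P_0$. Start each further component
at a cell that shares a station with an earlier component. For $j\ge1$, the
earlier cell of $P_j$ then has a known station, and so at most $n$ choices.
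For $j\ge0$, the later cell has at most $f$ choices. Every determined cell
saves a factor of at least $f$. Hence
${\cal N}\le f(nf)^pf^{-(g-h-1)}$. $\Box$

\subsection{Proof of Theorem~\ref{th:main}, Part 1}

{\bf Proof:} Let $D=n^{\epsilon/400}$.

\begin{enumerate}
\item {\it Reduction to cumulants.}
Theorem 2.2 of \cite{sw} states the following. Suppose that one observes a
real random vector $X$ plus independent standard Gaussian noise, and that
$w$ is a real function of $X$. Then every polynomial of degree at most $D$
estimates $w$ with mean squared error at least
\[
E[w^2]-\sum_{m\le D}\frac1{m!}\sum_{i_1,\dots,i_m}
\kappa(w,X_{i_1},\dots,X_{i_m})^2 ,
\]
where $\kappa$ is the joint cumulant. Let $X$ now be our complex noiseless
data. Apply the bound to the real and imaginary parts of $W_{P_0}$, and make
the unitary change of coordinates from
$(\sqrt2\,{\rm Re}X,\sqrt2\,{\rm Im}X)$ to $(X,\bar X)$. The error is at
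least $1-\Sigma$, where
\[
\Sigma=\sum_{p+p'\le D}\frac1{p!\,p'!}\sum_{{\bf i},{\bf j}}
|\kappa(W_{P_0},X_{i_1},\dots,X_{i_p},\bar X_{j_1},\dots,\bar X_{j_{p'}})|^2 .
\]
Given ${\bf t}$, the vector $X$ is centered and circular Gaussian. By the
law of total cumulance, each cumulant is a sum over matchings of the $X_i$
with the $\bar X_j$, in which every matched pair is replaced by its
conditional covariance. This covariance vanishes unless the gather,
frequency and window agree. If the traces also agree it is constant, and the
term vanishes. Otherwise it is $\lambda_\omega^2W_P$ for a link $P$.

At most $Q=\prod_yp_y!$ matchings contribute, where $p_y$ counts the pairs
in gather $y$. Apply the Cauchy--Schwarz inequality and sum over the windows
to get
\begin{equation}
\Sigma\le\sum_{p\le D/2}\frac1{p!}\sum_{P_1,\dots,P_p}
Q\,\prod_{j=1}^p\rho_{P_j}\ |\kappa(W_{P_0},\dots,W_{P_p})|^2 .
\label{eq:sigma}
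\end{equation}

\item {\it Bounds at each station.}
Each $W_P$ is a product of four factors $e^{i\omega t_v}$. By the
Leonov--Shiryaev formula \cite{ls}, the last cumulant is the sum, over those
partitions of all the factors that connect the links, of the product of the
cumulants of the blocks. A block involving two stations has cumulant zero.
So the cumulant vanishes unless the links are connected through stations.
Its modulus is at most $\prod_vM_v$, where $M_v$ is the sum of the absolute
values of the products over all partitions of the factors at $v$. We have
\[
M_v^2=|\phi(\omega)|^2\ \ (q_v=1),\qquad
M_v^2\le|\phi(\omega+\omega')|^2+o(1)\ \ (q_v=2),\qquad
M_v^2\le q_v^{6q_v}\ \ (q_v\ge3),
\]
where $\omega,\omega'$ are the charges at $v$. The second bound uses
$|\phi|^2\le C\psi$ on $\Omega$. The third follows by expanding cumulants in
moments.

Put $\eta=\epsilon/100$. Under (H), for odd $q_v$ the third bound gains a
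factor $\psi n^{\eta q_v}$. This is trivial if $q_v\ge1/\eta$. Otherwise it
holds because each product of moments contains a moment of odd order.

\item {\it The weight of a pattern.}
The sum over sequences in (\ref{eq:sigma}), divided by $p!$, is at most the
sum over multisets. For each isomorphism class of connected multisets with
the distinguished link $P_0$, fix one ordering as in Lemma~\ref{l:count},
and so one pattern. It contributes at most
${\cal N}Q\prod\rho_{P_j}\prod M_v^2$.

Let $\ell$ be the number of {\it leaves}, the stations of degree one, and
let $\ell'\le h$ be the number of other stations of odd degree. Since
$\sum q_v=4p+4$,
\[
\ell+\ell'=2p+4-2g+2h .
\]
Put $\theta=1$ if (H) holds and $\theta=1/2$ otherwise. Extract a factor
$\Lambda$ from each $nf\rho_{P_j}$ and a factor $\psi$ from each leaf. Under
(H), also extract $\psi$ from every other station of odd degree. The product
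of these factors is at most $\Lambda^{g-\theta h-2}$.

Write $\Lambda=n^a$, so that $\epsilon\le a\le2/(3-\theta)-\epsilon$. Put
$s=\theta a-\epsilon/4\in(0,1)$, and take the geometric mean of the two
bounds of Lemma~\ref{l:count} with weights $1-s$ and $s$. For large $n$,
\begin{eqnarray*}
\frac{{\cal N}}{(nf)^p}\,\Lambda^{g-\theta h-2}
&\le&\frac{f^{2s}}{\Lambda^2}
\left(\frac{\Lambda}{f^{(2+s)/3}}\right)^{g}
\left(\frac{f^s}{\Lambda^\theta}\right)^{h}f^{-(1-s)r}\\
&\le&n^{-\epsilon/2}\,n^{-\epsilon(g+h+r)/4}.
\end{eqnarray*}
Moreover $Q\le D^{g+r}$ and $q_v\le D$, and the degrees that exceed two have
sum at most $4h$. The remaining factors from $Q$ and from these stations are
therefore at most $(D^{24}n^{4\eta})^{g+h+r}=n^{\epsilon(g+h+r)/10}$.

For $j\ge1$, call $P_j$ {\it regular} if its midpoint is new, $k_j=1$, and
its old station has degree two. Otherwise call it a {\it defect}. The number
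$J$ of defects is at most $g+r+4h$. By Lemma~\ref{l:series}(a) there are
$\tau\in(0,1)$ and $x>0$ with
\begin{equation}
x\ge b+2\tau+(B+\tau)x^3 ,
\label{eq:slack}
\end{equation}
where $\tau$ is added to every entry. At most $4J$ stations of degree two
are not the old station of a regular link, and each has $M_v^2\le2$. So the
pattern contributes at most
\[
n^{-\epsilon/2}\,\bigl(16\,n^{-\epsilon/32}\bigr)^J
\prod_{\rm leaves}(b_\omega+\tau)\prod_{\rm regular}(B_{\omega\omega'}+\tau),
\]
where $\omega'$ is the charge of the regular link at its old station and
$\omega$ is the other charge there.

\item {\it The sum over patterns.}
Each regular link hangs from a new station of a unique earlier link. Thus
the regular links form ternary trees, growing from the stations of $P_0$ and
the new stations of the defects. A terminal station of such a tree is either
a leaf or an old station of a defect. In the second case mark it and give it
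weight $\tau$. This costs a factor of at most $\tau^{-4J}$.

By (\ref{eq:slack}) and induction on depth, the marked trees growing from a
station of charge $\omega$ have total weight at most $x_\omega$. A pattern
is determined by its at most $4+3J$ trees together with the frequency, old
stations and old midpoint of each defect. The latter can be specified in at
most $CD^5$ ways per defect. Hence
\[
\Sigma\le Cn^{-\epsilon/2}\sum_{J\ge0}\bigl(CD^5n^{-\epsilon/32}\bigr)^J
\le Cn^{-\epsilon/2}.\qquad\Box
\]
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:climb}}

{\bf Proof:}
\begin{enumerate}
\item {\it The form of a sweep.}
Drop the frequency from the notation. Put $u_v=a_ve^{-i\omega t_v}$, and let
$G_y=\sum u_e$, summed over the pilots of gather $y$. Then
$\pi_y=\lambda\bar G_yc_y+\zeta_y$, where $\zeta_y=\sum\bar u_e\tilde\xi_e$.
The aligned traces of the current batch are independent of $u$. Each probe
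belongs to only one station. So, given $u$, the $c_y$ and the $\zeta_y$, the
variables $e^{-i\omega t_v}R_v$ are independent complex Gaussians with means
and variances
\[
m_v=\sum_e\bar u_{e\setminus v}\bigl(\lambda^2G_y\|c_y\|^2+
\lambda\langle c_y,\zeta_y\rangle\bigr),\qquad V_v=\sum_e\|\pi_y\|^2 .
\]
Here $e$ runs over the probes of $v$, whose midpoints $y=y(e)$ are distinct.
The new $u_v$ are conditionally independent, with means
$(m_v/|m_v|)\,I(|m_v|/\sqrt{V_v})$. For a standard complex Gaussian $Z$,
\[
I(s)=E\,\frac{s+Z}{|s+Z|}
=\frac{2s}{\sqrt\pi}\int_0^1e^{-s^2w^2}\sqrt{1-w^2}\,dw .
\]
This function increases to $1$, $I(s)/s$ decreases, and
$I(s)\ge c\min(s,1)$. In particular, $I$ does not enlarge relative errors.

\item {\it Concentration.}
Put $n_j=2^{-j}n/3$ and $f'=f/3$. Define $\mu_0=|\phi(\omega)|$ and
\[
\mu_j=I(s_j),\qquad
s_j^2=\frac{\rho_\omega n_jf'\mu_{j-1}^6}{1+\lambda^2f'\mu_{j-1}^4}.
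\]
Step 3 shows that $\mu_j^2\ge\psi$ for $j\le S$. We prove by induction that,
with probability $1-o(1)$, after each sweep $j$ all the conditional means
equal $\mu_j$ up to a relative error $\eta_j$, where $\eta_0=0$ and
$\eta_j=C\eta_{j-1}+n^{-\epsilon/3}$. Initially the $u_v$ are independent
with mean $\mu_0$.

We use Burkholder's inequality
$\|\sum X_k\|_q\le C_q(\sum\|X_k\|_q^2)^{1/2}$ for martingale differences
and $q\ge2$. Applied repeatedly, it bounds the $L^q$ norm of a multilinear
form of bounded degree in independent, bounded, centered variables by $C_q$
times the Euclidean norm of its coefficients. Since $q$ is arbitrary and
$N\le n^C$, the estimates below hold for all stations, gathers and sweeps
at once, up to factors $n^{o(1)}$ that we omit. Note that $2^S=O(\ln n)$.

The numbers of probes and of pilots are $n_j$ and $f'$, up to a relative
error $n^{-1/2}$. Write $\mu=\mu_{j-1}$. Distinct traces of a gather have
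disjoint stations, so
\[
G_y=f'\mu^2\bigl(1+O(\eta_{j-1})\bigr)+O(\sqrt n).
\]
The sum $\sum_e\bar u_{e\setminus v}G_y$ has $O(n^2)$ monomials, each in
three distinct stations. A station occurs in $O(n)$ of them, and a pair of
stations in $O(1)$. Expanding each $u$ about its conditional mean gives
\[
\sum_e\bar u_{e\setminus v}G_y=n_jf'\mu^3\bigl(1+O(\eta_{j-1})\bigr)
+O(n+\mu^2n^{3/2}).
\]
Now condition on $u$. Replacing $\|c_y\|^2$ by $L$ changes $m_v$ by
$O(\lambda^2\sqrt L\,\mu^2n^{3/2})$. The terms containing $\zeta_y$ sum to
$O(\lambda\sqrt L\,n)$. The variance $V_v$ is within a relative error
$n^{-1/2}$ of its conditional mean. Since
$\lambda^2L\ge\sqrt{\rho_\omega}\ge c/(n\mu^2)$, we obtain
\[
m_v\simeq\lambda^2Ln_jf'\mu^3,\qquad
V_v\simeq Ln_j\bigl(f'+\lambda^2f'^2\mu^4\bigr),
\]
with relative errors $O(\eta_{j-1})+n^{-1/2+o(1)}\mu^{-2}$. As
$\sqrt n\,\mu^2\ge n^{\epsilon/2}$, the induction is complete. Also
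$\eta_S\le C^Sn^{-\epsilon/3}\to0$.

\item {\it Growth.}
Put $x_j=\mu_j^2/\psi$. From $\lambda^2f\le C/\psi$ we get
$s_j^2\ge c\,2^{-j}\min(\psi x_{j-1}^3,\,x_{j-1})$. So, for a constant
$c_1<1$,
\[
x_j\ge c_1\min\bigl(1/\psi,\ 2^{-j}x_{j-1}^3,\ 2^{-j}x_{j-1}/\psi\bigr).
\]
We have $x_0\ge\sqrt{C_*}$. If $C_*$ and $n$ are large, then
$c_12^{-j}\min(c_1/\psi,x_0^{2^{j-1}})\ge1$ for $1\le j\le S$. Induction
gives $x_j\ge\min(c_1/\psi,x_0^{2^j})\ge1$. Therefore $\mu_{S-1}^2\ge c_1$,
$s_S\to\infty$ and $\mu_S\to1$. Since $|u_v|=1$, it follows that
$E|u_v-1|^2\to0$ uniformly in $v$.

\item {\it Continuation.}
Consider a step $\omega_1\to\omega_2$ where $\omega_1$ has been recovered.
Let the batch contain each gather independently with a fixed probability in
$(0,1]$, and suppose that its data at $\omega_2$ have not been used. The
starting values $u_v$ differ by $o(1)$ in $L^2$ from the independent
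variables $e^{-i\nu t_v}\phi(\nu)/|\phi(\nu)|$, whose mean is
$\mu=|\phi(\nu)|\ge c$.

Given $u$, the mean of $e^{-i\omega_2t_v}R_v$ is
$\lambda^2L\sum_e\bar u_{e\setminus v}G_y$. This sum has of order $n^2$
monomials, whose average tends to $\mu^3$ in probability. The conditional
variance is at most $CnL(f+\lambda^2f^2)$. Its ratio to $(\lambda^2Ln^2)^2$
is at most $C(1+\lambda^2f)/\Lambda\le C\psi$. Hence $\omega_2$ is
recovered. $\Box$
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:main}, Part 2}

{\bf Proof:}
Theorem~\ref{th:climb} covers $\Gamma=\infty$, so let $b$ be finite. Put
$C_0=1/\ln\Gamma$. Choose $z<1/\Gamma$ and $\gamma\in(1,\Gamma)$ with
$12C_0\ln(1/(z\gamma))\le\epsilon/20$. Take $x$ from
Lemma~\ref{l:series}(a). Take $\omega_*$ and
$p\in[C_0\ln n,\,4C_0\ln n]$ from Lemma~\ref{l:series}(b). Then
\[
z^p\le1/n,\qquad (z\gamma)^{-3p}\le n^{\epsilon/20}.
\]

\begin{enumerate}
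\item {\it The estimator.}
Fix a station $v$. A {\it tree} starts from a root link with charge
$\omega_*$ at $v$. It grows by attaching a link at a station other than $v$
that so far lies in only one link. The midpoint of the attached link and its
other three stations, called {\it forward} stations, must be new. Let
$\nu_T(u)$ be the total charge of the tree $T$ at $u$, with $\nu_T(u)=0$ for
$u\notin T$.

Let ${\cal T}$ be the set of trees in which each of the three forward
stations of the root link carries a branch of exactly $p$ links, every leaf
other than $v$ has $b_\omega>0$, and every station of degree two has
$B_{\omega\omega'}>0$. Thus $|\phi(\nu_T(u))|\asymp\sqrt\psi$ at these
leaves, and $|\phi(\nu_T(u))|\ge c$ at stations of degree two. Define
\[
H=\sum_{T\in{\cal T}}\ \prod_{P\in T}Y_P\prod_{u\ne v}\overline{\phi(\nu_T(u))},
\qquad
w(T)=\prod_{P\in T}\rho_P\prod_{u\ne v}|\phi(\nu_T(u))|^2,
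\qquad A=\sum_{T\in{\cal T}}w(T).
\]
By (\ref{eq:wick}), $E[H|t_v]=Ae^{i\omega_*t_v}$. A tree has $3p+1$ links
and $6p+3$ leaves other than $v$. Each link with a prescribed charge can be
attached in $nf-O(n\ln n)$ ways. Therefore
\begin{equation}
A\ge\psi\,\alpha_p(\omega_*)^3\,n^{-o(1)}\ge\psi\,\gamma^{3p}\,n^{-o(1)}.
\label{eq:A}
\end{equation}

\item {\it Pairs of trees.}
Equation~(\ref{eq:wick}) also gives
\[
E|H|^2\le\sum_{T,T'}w(T)\,w(T'|T),\qquad
w(T'|T)=\prod_{P\in T'}\beta_P\prod_{u\in T',\,u\ne v}\sigma_u ,
\]
where
\[
\sigma_u=\frac{|\phi(\nu_{T'}(u))|\ |\phi(\nu_T(u)-\nu_{T'}(u))|}
{|\phi(\nu_T(u))|},
\]
and the factors $\beta_P$ are as follows. If the midpoint of $P$ is not in
$T$, then $\beta_P=\rho_P$. If $P$ shares no trace with $T$, then
$\beta_P\le2\rho$. If $P\notin T$, then $\beta_P\le C\sqrt\rho$. If
$P\in T$, then $\beta_P\le1+C\sqrt\rho\le1/z$.

If $T'$ has no midpoint in $T$ and no station in $T$ except $v$, then
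$w(T'|T)=w(T')$. We shall show that the other trees satisfy
\begin{equation}
\sum_{T'}z^{3p+1}\,w(T'|T)\le C\psi\,n^{-\epsilon/10}.
\label{eq:overlap}
\end{equation}

\item {\it Sums over branches.}
Fix $T$. Call a link of $T'$ {\it clean} if its midpoint and forward
stations lie outside $T$. We insert two bonus factors. An unclean link
attached at a station outside $T$ gets $n^{\epsilon/4}$. A link not in $T$
attached at a station of $T$ gets $\psi^{-2/5}$.

Let $u\ne v$ be a station of a link $P$, with charge $\omega$. Consider the
branches, including the empty one, that can hang from $P$ at $u$ and avoid
$v$. Let $Z(P,u)$ be the sum over these branches of the product of
$\sigma_u$ and of all factors $z\beta$, $\sigma$ and bonuses in the branch.
We prove by induction on the maximal depth that
\begin{itemize}
\item[(a)] $Z\le\psi x_\omega$ if $u\notin T$;
\item[(b)] $Z\le C_1$ if $u\in T$ and $P\notin T$;
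\item[(c)] $Z\le(1+\psi^{1/20})^k\le2$ if $P\in T$, where $k=O(\ln n)$ is
the number of stations of $T$ on the side of $P$ containing $u$, including $u$.
\end{itemize}
Sum $z\beta_{P'}$ times the three forward values of $Z$ over the links
$P'\notin T$ attached at $u$. There are three classes.
\begin{itemize}
\item[(i)] Clean links of charge $\omega'$ give at most
$z\Lambda_{\omega'}\psi^3x_{\omega'}^3=O(\psi)$.
\item[(ii)] Consider unclean links whose trace through $u$ is not in $T$.
There are $O(n\ln n)$ with at most one forward station in $T$, each giving
$O(\rho\psi^2)$. There are $O(\ln^2n)$ others, each giving $O(\sqrt\rho)$.
The total is $O(\ln^2n/(n\psi))\le\psi n^{-\epsilon/2}$.
\item[(iii)] The trace $e$ through $u$ can be in $T$ only if $u\in T$, and
there are at most two such traces. The second trace has at most $f$ choices,
of which $O(\ln n)$ have a station in $T$. The total is
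$O(\sqrt\rho\,(n\psi^2+\ln n))=O(\psi)$ times the largest value of $Z$ at
$e\setminus u$.
\end{itemize}
If $u\notin T$, this gives $Z\le\psi\,(b+zBx^3+o(1))_\omega$, which proves (a).

If $u\in T$, then $\sigma_u\le C\psi^{-1/2}$. With the bonus, the links not
in $T$ contribute $O(\psi^{1/10})=o(\psi^{1/20})$. It remains to consider
the empty branch and the at most two links of $T$ at $u$.

In case (b), each of these has $\sigma_u\le C$. This is clear if $u$ has
degree two in $T$. If $u$ is a leaf of $T$, one factor in the numerator of
$\sigma_u$ is $|\phi(\omega)|\le C\sqrt\psi$. By (c), their total is bounded
by a constant independent of $C_1$, which proves (b).

In case (c), if $u$ is a leaf of $T$, the empty branch has $\sigma_u=1$.
Otherwise the empty branch has $\sigma_u\le C\sqrt\psi$. The other link of
$T$ at $u$ then has $\sigma_u=1$ and contributes at most
$(1+\psi^{1/20})^{k-1}$. This proves (c).

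\item {\it The root link.}
Classify the root link of $T'$ in the same way, with $u=v$. If it is clean
and $T'$ occurs in (\ref{eq:overlap}), then $T'$ contains an unclean link
attached outside $T$. Removing the bonus bounds these trees by
$C\psi n^{-\epsilon/4}$. Class (ii) gives at most $\psi n^{-\epsilon/2}$.

Otherwise the two root links share their trace through $v$. Let $u\ne v$ be
a station of both. A branch at $u$ with exactly $p$ links either equals the
branch of $T$ at $u$, or contains a link not in $T$ attached at a station of
$T$. Without bonuses, such branches have total weight at most
$C(z^p+\psi^{2/5})\le C\psi^{2/5}$. If the root links differ, (iii) gives
$O(\psi^{7/5})$. If they are equal, the three branches give $O(\psi^{6/5})$.
Since $\psi^{1/5}\le n^{-\epsilon/10}$, this proves (\ref{eq:overlap}).

Combining (\ref{eq:A}) and (\ref{eq:overlap}), we find
\[
E\bigl|H/A-e^{i\omega_*t_v}\bigr|^2=\frac{E|H|^2}{A^2}-1
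\le n^{-\epsilon/10+o(1)}(z\gamma)^{-3p}\to0 .
\]

\item {\it Computation.}
A tree has $m=O(\ln n)$ stations and midpoints in all. Color the stations
and midpoints of the survey independently with $m$ colors. A given tree gets
distinct colors with probability $\varpi=m!/m^m\ge e^{-m}$. The part $H'$ of
$H$ coming from such trees is computed by dynamic programming. The state of
a branch is its first link, its station of attachment, its size and its set
of colors. Branches are combined only if their color sets are disjoint,
which enforces self-avoidance. Once the $Y_P$ are formed, the cost is
$n^{O(1)}$.

Let $\tilde H$ be the average of $H'/\varpi$ over $\lceil n/\varpi\rceil$
independent colorings. Given the data, its mean is $H$, and
\[
E|\tilde H-H|^2\le n^{-1}\sum_{T,T'}w(T)\,w(T'|T)\le2A^2/n .
\]
So $a_v=\tilde H/|\tilde H|$ recovers $\omega_*$, and by conjugation $-\omega_*$.

\item {\it Other frequencies.}
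At the outset, set aside each gather independently with a fixed probability
$\delta>0$, where $(1-\delta)\Gamma>1$. With probability tending to one,
every station retains $(1-\delta+o(1))n$ traces. Steps 1--5 use the number
of traces per station only up to a factor $1+o(1)$. They therefore apply to
the retained gathers, whose index is $(1-\delta)\Gamma$. Now apply step 4 of
the proof of Theorem~\ref{th:climb} to the gathers set aside. $\Box$
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:beat}}

{\bf Proof:}
Let $\omega$ and $\omega'=\omega+\Delta$ be the two frequencies. Put
\[
H_v=\sum_{e\ni v}\sum_{e'}Y_{(e,e',\omega')}\,\overline{Y_{(e,e',\omega)}},
\]
where $e'$ runs over the other traces in the gather of $e$. By (\ref{eq:wick}),
\[
E[H_v|{\bf t}]=\rho_\omega\rho_{\omega'}\,e^{i\Delta t_v}
\sum_{e,e'}e^{i\Delta(t_{e\setminus v}-t_{e'})}.
\]
Each of the $n(f-1)$ terms has mean
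$|\phi(\Delta)|^2\overline{\phi(\Delta)}$ and shares a station with $O(n)$
others, so their sum has variance $O(n^3)$. The traces $e$ lie in different
gathers, and (\ref{eq:wick}) gives
${\rm var}(H_v|{\bf t})\le Cn(f\rho^2+f^2\rho^3)$. Since
$n^\epsilon\le n\rho\le n$,
\[
E\left|\frac{\phi(\Delta)\,H_v}{n(f-1)\rho_\omega\rho_{\omega'}|\phi(\Delta)|^4}
-e^{i\Delta t_v}\right|^2\le\frac{C}{n\rho}\le Cn^{-\epsilon}.
\]
Normalize this estimate to modulus one and raise it to the power $k$. The
result estimates $e^{ik\Delta t_v}$ with mean squared error at most
$Ck^2n^{-\epsilon}$, which tends to zero for $k\le n^{o(1)}$. $\Box$

\begin{thebibliography}{99}
\bibitem{ds} H. L. Deng and J. A. Scales, Characterizing the topography of
multi-dimensional energy landscapes, arXiv:1405.2948.
\bibitem{wiggins} R. A. Wiggins, K. L. Larner and R. D. Wisecup, Geophysics
{\bf 41}, 922 (1976).
\bibitem{ronen} J. Ronen and J. F. Claerbout, Geophysics {\bf 50}, 2759 (1985).
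\bibitem{rothman} D. H. Rothman, Geophysics {\bf 50}, 2784 (1985);
{\bf 51}, 332 (1986).
\bibitem{bunks} C. Bunks, F. M. Saleck, S. Zaleski and G. Chavent,
Geophysics {\bf 60}, 1457 (1995).
\bibitem{envelope} R.-S. Wu, J. Luo and B. Wu, Geophysics {\bf 79}, WA13
(2014); W. Hu, FWI without low frequency data: beat tone inversion, SEG
Expanded Abstracts (2014).
\bibitem{sw} T. Schramm and A. S. Wein, Computational barriers to estimation
from low-degree polynomials, Ann. Statist. {\bf 50}, 1833 (2022),
arXiv:2008.02269.
\bibitem{sohn} Y. Sohn and A. S. Wein, Sharp phase transitions in estimation
with low-degree polynomials, arXiv:2502.14407.
\bibitem{fu} D. Fu and Y. Sohn, Low-degree estimation thresholds in planted
hypergraphs and tensor PCA, arXiv:2605.30113.
\bibitem{mr} A. Montanari and E. Richard, A statistical model for tensor
PCA, NIPS (2014).
\bibitem{sync} A. Kireeva, A. S. Bandeira and D. Kunisky, Computational
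lower bounds for multi-frequency group synchronization, arXiv:2406.03424;
Z. Li, Improved computational lower bound of estimation for multi-frequency
group synchronization, arXiv:2601.20522.
\bibitem{ayz} N. Alon, R. Yuster and U. Zwick, Color-coding, J. ACM
{\bf 42}, 844 (1995).
\bibitem{hs} S. B. Hopkins and D. Steurer, Efficient Bayesian estimation
from few samples, FOCS (2017).
\bibitem{mao} S. Mao, The polynomial-time low-degree conjecture is false,
arXiv:2607.20318.
\bibitem{lec} A. Lempel, S. Even and I. Cederbaum, An algorithm for
planarity testing of graphs, in {\it Theory of Graphs} (Gordon and Breach,
1967), p. 215.
\bibitem{ls} V. P. Leonov and A. N. Shiryaev, Theory Probab. Appl. {\bf 4},
319 (1959).
\end{thebibliography}

\end{document}
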